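# A short proof of superlinear convergence for a linesearch-type normal map-based semismooth Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Ouyang, and Milzarek [arXiv:2602.13000] show that their linesearch normal map method for nonsmooth nonconvex composite problems eventually takes full semismooth Newton steps and converges q-superlinearly. Their proof passes through a Kurdyka-Łojasiewicz analysis, polynomial convergence rates, and descent lemmas from an earlier trust region paper. We give a short, self-contained proof of the full theorem. Under its hypotheses, the stepsizes are bounded away from zero. The residuals therefore decay geometrically, whether or not Newton steps are accepted, and the two iteration-dependent safeguards of the method vanish. The trapezoidal rule then shows that the unit step passes the linesearch. The objective function need not be bounded from below.

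## 1 Introduction

This note concerns composite problems

$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x), \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ of class $C^1$ and $\varphi:\mathbb R^n\to(-\infty,\infty]$ proper, convex, and lower semicontinuous (lsc). Fix $\lambda>0$ and let $P:=\mathrm{prox}_{\lambda\varphi}$. The stationary points of (1) are the images under $P$ of the zeros of Robinson's normal map [15],

$$F(z):=\nabla f(P(z))+\lambda^{-1}(z-P(z)).$$

Ouyang and Milzarek [11] solve $F(z)=0$ by a semismooth Newton method [14] with a trust region globalization. Zeng, Ouyang, and Milzarek [17] replace the trust region by a linesearch and estimate the Lipschitz constant of $\nabla f$ adaptively. Their main result [17, Theorem 3.14] is the transition to full Newton steps and fast local convergence.

For convex functions with semismooth gradients, such a transition goes back to Pang and Qi [12], and Facchinei [4] gives a general unit step criterion. Wachsmuth [16] treats strongly convex problems in Hilbert spaces. Bodard et al. [3] obtain unit steps for a linesearch on $\psi\circ P$, assuming convergence to a strong local minimizer. The theorem in [17] assumes neither convergence nor local minimality. Moreover, its two acceptance tests contain the growing weights

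$$w_k:=k\ln^2(k+1),$$

so it is not enough to show that $\chi_k:=\|F(z_k)\|$ tends to zero. One has to control $w_k\chi_k$.

### 1.1 Motivation and Contribution

The only proof known to us is the one in [17]. It starts from a lower bound on the stepsizes that may degenerate as $\chi_k\to0$. It then runs a Kurdyka-Łojasiewicz (KL) finite length argument and a rate analysis [17, Theorems 3.7 and 3.8], both based on splitting the indices and on reverse Hölder inequalities. This makes $w_k\chi_k$ small along a subsequence. A curvature estimate imported from [11, Lemma 6.5] gives unit steps on that subsequence, and a further induction extends them to all large $k$.

Our proof avoids this chain.

- The Newton direction has length $O(\chi_k)$. This bound appears in [17, Lemma 3.13], but only after the KL analysis. Used at the start, it bounds the stepsizes away from zero, and $w_k\chi_k\to0$ follows in a few lines. The KL argument, the rate analysis, and the final induction are not needed.
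- It then remains to show $\psi(P(z_k))\ge\psi(P(\bar z))-o(\chi_k^2)$ at the limit $\bar z$. This follows from the trapezoidal rule and positive semidefiniteness. No uniform curvature constant has to be constructed.

The proof uses only textbook facts on proximity operators and on the conjugate gradient (CG) method, which we state where they occur. The three lemmas below have antecedents in [11, 16, 17]. We identify these and prove each lemma in full.

### 1.2 Notation

Norms are Euclidean for vectors and spectral for matrices. We write $\partial P$ for Clarke's generalized Jacobian of $P$ and set $\partial\psi:=\nabla f+\partial\varphi$. For iterates $z_k$, we abbreviate $x_k:=P(z_k)$, $F_k:=F(z_k)$, and $\chi_k:=\|F_k\|$.

### 1.3 Organization

Section 2 recalls the method of [17], Section 3 proves the theorem, and Section 4 concludes. Appendix A is not needed for the main result. It gives short proofs of the global and KL convergence theorems of [17].

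## 2 Algorithm Framework

### 2.1 First-order Optimality and Preliminaries

We use the following standard facts [9], [2, Chapter 12]. The Moreau envelope $E(z):=\varphi(P(z))+\frac1{2\lambda}\|z-P(z)\|^2$ is of class $C^1$, and

$$\nabla E(z)=\lambda^{-1}(z-P(z))\in\partial\varphi(P(z)).$$

In particular, $F(z)\in\partial\psi(P(z))$. The map $P$ is firmly nonexpansive:

$$\|P(z)-P(z')\|^2\le\langle z-z',P(z)-P(z')\rangle. \tag{2}$$

Since $P$ is a nonexpansive gradient map, each $D\in\partial P(z)$ is symmetric with $\|D\|\le1$.

The map $P$ is *semismooth* at $\bar z$ if it is directionally differentiable there and

$$\sup_{D\in\partial P(\bar z+h)}\|P(\bar z+h)-P(\bar z)-Dh\|=o(\|h\|),\qquad h\to0.$$

It is *$\beta$-order semismooth* if this remainder is $O(\|h\|^{1+\beta})$.

### 2.2 Semismooth Newton Step

Given $D_k\in\partial P(z_k)$ and a symmetric matrix $B_k$, let $M_k:=B_kD_k+(I-D_k)/\lambda$. The CG method is applied to the symmetric system

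$$D_kM_k\tilde q=-D_kF_k.$$

It starts at $0$ and stops as soon as the residual norm is at most a tolerance $\epsilon_k\ge0$, or a search direction has nonpositive curvature. Its output $\tilde q_k$ defines

$$e_k:=\tilde q_k/\lambda-M_k\tilde q_k,\qquad \bar s_k:=\lambda(e_k-F_k).$$

The vector $\bar s_k$ is the second-order direction. It solves the Newton equation approximately, cf. [11, Lemma 3.1] and [17, Lemma 2.1].

**Lemma 2.1.** *If $M_k$ is invertible and $D_kM_k$ is positive semidefinite, then*

$$\|M_k\bar s_k+F_k\|\le(1+\lambda\|B_k\|)\min\{\epsilon_k,\chi_k\}.$$

*Proof.* Let $S:=D_kM_k$ and $r:=M_k\tilde q_k+F_k$. Since $D_kF_k=SM_k^{-1}F_k$, the CG iteration takes place in the range of $S$, on which $S$ is positive definite. For a positive definite system, CG meets only positive curvature and reaches zero residual within $n$ steps [5]. Hence $\|D_kr\|\le\epsilon_k$.

If $\epsilon_k\ge\chi_k$, then CG stops at $\tilde q_k=0$. So $\|D_kr\|\le\chi_k$ holds in all cases. Finally, $\bar s_k=\tilde q_k-\lambda r$ gives

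$$M_k\bar s_k+F_k=(I-\lambda M_k)r=(I-\lambda B_k)D_kr.\qquad\square$$

### 2.3 Linesearch Globalization

Fix $\sigma,\rho,\gamma,\nu\in(0,1)$ and $\eta,p,q,\bar L,\tau_{-1}>0$. The *gradient-related test* is

$$\eta_k\|e_k\|\le\chi_k,\qquad\eta_k:=\min\{\eta,(w_k\chi_k)^q\}. \tag{3}$$

Put $\hat e_k:=e_k$ if (3) holds and $\hat e_k:=0$ otherwise. The search path is

$$s_k(\alpha):=\alpha\lambda(-F_k+\alpha\hat e_k),\qquad\alpha\in(0,1]. \tag{4}$$

For a trial stepsize $\alpha$, write

$$u:=P(z_k+s_k(\alpha))-x_k,\qquad y:=\nabla f(x_k+u)-\nabla f(x_k),$$

and define

$$\begin{aligned}
\nu_k(\alpha)&:=\min\{\nu,(w_k\|u\|)^{2p}\},\\
L_k(\alpha)&:=\max\Big\{\frac{2[f(x_k+u)-f(x_k)-\langle\nabla f(x_k),u\rangle]}{\|u\|^2},\frac{\|y\|}{\|u\|}\Big\},\\
\tau_k(\alpha)&:=\min\Big\{\frac{2\gamma(1-\nu_k(\alpha))}{\lambda^2L_k(\alpha)^2+2},\tau_{k-1}\Big\},
\end{aligned} \tag{5}$$

with $L_k(\alpha):=\bar L$ if $u=0$. The merit function, introduced in [11], is

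$$H(\tau,z):=\psi(P(z))+\frac{\tau\lambda}2\|F(z)\|^2.$$

The trial is accepted if, with $\tau=\tau_k(\alpha)$,

$$H(\tau,z_k+s_k(\alpha))-H(\tau,z_k)\le-\frac{\sigma\tau\lambda\alpha}2\chi_k^2-\frac{\nu_k(\alpha)}{\lambda\alpha}\|u\|^2. \tag{6}$$

**Algorithm 1** ([17, Algorithms 1 and 2]). Choose $z_0$. For $k=0,1,\dots$, as long as $F_k\neq0$:

1. Choose $D_k$, $B_k$, $\epsilon_k$, and compute $e_k$ and $\hat e_k$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ satisfying (6).
3. Set $z_{k+1}:=z_k+s_k(\alpha_k)$, $\tau_k:=\tau_k(\alpha_k)$, and $\nu_k:=\nu_k(\alpha_k)$.

The rule for $\nu_k$ is condition (B.3) of [17], which we have made part of the algorithm. The proofs below are unchanged if (B.3) is read as using the value $\nu_k(\alpha_k)$ in every trial of iteration $k$.

## 3 Convergence Analysis

### 3.1 Descent and Stepsizes

We keep the labels of [17] for all assumptions.

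**Assumption 3.1.**

- (A.1) On $\mathrm{dom}(\varphi)$, the map $\nabla f$ is $L$-Lipschitz.

Under (A.1), $F$ is Lipschitz continuous. Adding the subgradient inequality for $\varphi$ and the quadratic Taylor bound for $f$, both at $P(z)$, gives

$$\psi(P(z))-\psi(x)\le\langle F(z),P(z)-x\rangle+\tfrac L2\|P(z)-x\|^2\qquad\forall\,x\in\mathrm{dom}(\varphi). \tag{7}$$

Consequently, if $F(\bar z)=0$, there is $C_H>0$ such that

$$H(\tau,z)-\psi(P(\bar z))\le C_H\|z-\bar z\|^2\qquad\forall\,z\in\mathbb R^n,\ \tau\in[0,1]. \tag{8}$$

In (5), we have $L_k(\alpha)\le\max\{L,\bar L\}$ and $\|y\|\le L_k(\alpha)\|u\|$. Hence there is $\tau_{\min}>0$ such that every trial value $\tau=\tau_k(\alpha)$ satisfies

$$\tau_{\min}\le\tau\le1,\qquad\frac{\tau\lambda^2}2\|y\|^2\le(1-\tau-\nu_k(\alpha))\|u\|^2. \tag{9}$$

Finally, (6) and $\tau_{k+1}\le\tau_k$ imply

$$H(\tau_k,z_k)-H(\tau_{k+1},z_{k+1})\ge\frac{\sigma\tau_{\min}\lambda\alpha_k}2\chi_k^2+\frac{\nu_k}{\lambda\alpha_k}\|x_{k+1}-x_k\|^2. \tag{10}$$

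The next lemma replaces [11, Lemma 4.3] and [17, Lemmas 2.2 and 3.1]. Only terms of first order in $\alpha$ need to be tracked.

**Lemma 3.2.** *Let (A.1) hold and set $R_k:=\chi_k+\|\hat e_k\|$. There is $c_0>0$, independent of $k$, such that the linesearch terminates with $\alpha_k\ge c_0\chi_k^2/R_k^2$.*

*Proof.* Fix a trial $\alpha$ and write $s=s_k(\alpha)$ and $\tau=\tau_k(\alpha)$. In this proof, the constants in $O(\cdot)$ depend only on $\lambda$ and $L$. By (4), $s=-\alpha\lambda F_k+O(\alpha^2R_k)$. The vectors $s$, $u$, $y$, and

$$F(z_k+s)-F_k=y+(s-u)/\lambda$$

are all $O(\alpha R_k)$. Applying (7) with $z=z_k+s$, $x=x_k$, and expanding $\|F(z_k+s)\|^2$, we get

$$\begin{aligned}
H(\tau,z_k+s)-H(\tau,z_k)&\le\langle F_k,u\rangle+\tau\langle F_k,\lambda y+s-u\rangle+O(\alpha^2R_k^2)\\
&=-\tau\lambda\alpha\chi_k^2+(1-\tau)\langle F_k,u\rangle+\tau\lambda\langle F_k,y\rangle+O(\alpha^2R_k^2).
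\end{aligned}$$

The bound $\|u\|^2\le\langle s,u\rangle$ from (2) and Young's inequality give, respectively,

$$\langle F_k,u\rangle\le-\frac{\|u\|^2}{\lambda\alpha}+O(\alpha^2R_k^2),\qquad\langle F_k,y\rangle\le\frac\alpha2\chi_k^2+\frac{\|y\|^2}{2\alpha}.$$

With (9), it follows that for some $C=C(\lambda,L)>0$,

$$H(\tau,z_k+s)-H(\tau,z_k)\le-\frac{\tau\lambda\alpha}2\chi_k^2-\frac{\nu_k(\alpha)}{\lambda\alpha}\|u\|^2+C\alpha^2R_k^2.$$

Thus (6) holds whenever $2C\alpha R_k^2\le(1-\sigma)\tau_{\min}\lambda\chi_k^2$. Backtracking loses at most a factor $\rho$, and $\chi_k\le R_k$. So we may take $c_0:=\min\{1,\rho(1-\sigma)\tau_{\min}\lambda/(2C)\}$. $\square$

### 3.2 A Trapezoidal Rule

The following lemma is a matrix-free form of the second-order expansion of $\psi\circ P$ in [11, arXiv version, Proposition 6.4]. The elementary identity (11) also appears in the proof of [16, Lemma 3.2].

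**Lemma 3.3.** *Let $F(\bar z)=0$ and $\bar x:=P(\bar z)$. Suppose that $f$ is of class $C^2$ on $\mathrm{dom}(\varphi)$ and that $P$ is directionally differentiable at $\bar z$. Then*

$$\psi(P(z))-\psi(\bar x)=\tfrac12\langle F(z),P(z)-\bar x\rangle+o(\|z-\bar z\|^2),\qquad z\to\bar z.$$

*Proof.* Suppose a $C^1$ function $g$ satisfies $\nabla g(a+h)=\nabla g(a)+G(h)+o(\|h\|)$ with $G$ positively homogeneous. Integration along the segment from $a$ to $a+h$ gives

$$\begin{aligned}
g(a+h)-g(a)&=\langle\nabla g(a)+\tfrac12G(h),h\rangle+o(\|h\|^2)\\
&=\tfrac12\langle\nabla g(a+h)+\nabla g(a),h\rangle+o(\|h\|^2).
\end{aligned} \tag{11}$$

This applies to $f$ at $\bar x$, along segments in $\mathrm{dom}(\varphi)$. It also applies to $E$ at $\bar z$. Indeed, the maps $h\mapsto(P(\bar z+th)-\bar x)/t$ are nonexpansive and converge pointwise as $t\downarrow0$, hence uniformly on the unit sphere. So $P(\bar z+h)=\bar x+P'(\bar z;h)+o(\|h\|)$.

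Put $x:=P(z)$, $v:=\nabla E(z)$, and $\bar v:=\nabla E(\bar z)$. Since $\varphi(x)=E(z)-\frac\lambda2\|v\|^2$ and $x=z-\lambda v$, identity (11) for $E$ yields

$$\begin{aligned}
\varphi(x)-\varphi(\bar x)&=\tfrac12\langle v+\bar v,\,z-\bar z-\lambda(v-\bar v)\rangle+o(\|z-\bar z\|^2)\\
&=\tfrac12\langle v+\bar v,x-\bar x\rangle+o(\|z-\bar z\|^2).
\end{aligned}$$

Now add (11) for $f$, and use $\nabla f(x)+v=F(z)$ and $\nabla f(\bar x)+\bar v=0$. $\square$

### 3.3 Local Superlinear Convergence

**Assumption 3.4.** Let $\bar z$ be an accumulation point of the iterates and put $\bar x:=P(\bar z)$.

- (C.1) $f$ is of class $C^2$ on $\mathrm{dom}(\varphi)$.
- (C.2) $P$ is semismooth at $\bar z$.
- (C.3) For all large $k$, $D_kM_k$ is positive semidefinite, $M_k^{-1}$ exists, and $\|M_k^{-1}\|\le\kappa_M$.
- (C.4) $\|[B_k-\nabla^2f(x_k)](x_k-\bar x)\|=o(\|z_k-\bar z\|)$ as $k\to\infty$.
- (C.5) $\epsilon_k\le\mathcal E(F_k)$ for a continuous $\mathcal E:\mathbb R^n\to\mathbb R_+$ with $\mathcal E(h)=o(\|h\|)$ as $h\to0$.
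- (C.6) $\|B_k\|\le\kappa_B$ for all $k$.

The following is [17, Theorem 3.14], without its hypothesis (A.2) that $\psi$ is bounded from below.

**Theorem 3.5.** *Let Algorithm 1 generate an infinite sequence $\{z_k\}$, and let (A.1) and (C.1)–(C.6) hold.*

*(i) For all large $k$, the test (3) is passed and $\alpha_k=1$, so that $z_{k+1}=z_k+\bar s_k$. The whole sequence converges to $\bar z$, and it does so q-superlinearly.*

*(ii) Suppose also that, for some $\beta\in(0,1]$, $P$ is $\beta$-order semismooth at $\bar z$ and $\mathcal E(h)=O(\|h\|^{1+\beta})$ as $h\to0$. If $B_k=\nabla^2f(x_k)$ and $\nabla^2f$ is Lipschitz near $\bar x$, then $\|z_{k+1}-\bar z\|=O(\|z_k-\bar z\|^{1+\beta})$.*

*Proof.* Set $h_k:=z_k-\bar z$ and $\Delta_k:=H(\tau_k,z_k)-\psi(\bar x)$.

*Step 1: sufficient decrease.* Lemma 2.1, (C.3), and (C.6) give $\|\bar s_k\|=O(\chi_k)$. Since $e_k=\bar s_k/\lambda+F_k$, we obtain

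$$\|e_k\|=O(\chi_k),\qquad\sup_{\alpha\in(0,1]}\|s_k(\alpha)\|=O(\chi_k). \tag{12}$$

By Lemma 3.2, $\inf_k\alpha_k>0$, whatever the outcome of the test (3). So by (10) there is $c>0$ with

$$\Delta_k-\Delta_{k+1}\ge c\chi_k^2. \tag{13}$$

The function $\psi$ is lsc and $x_k\to\bar x$ along a subsequence. The decreasing sequence $\{\Delta_k\}$ is therefore nonnegative. Thus $\chi_k\to0$ and $F(\bar z)=0$.

*Step 2: convergence of the iterates.* Using $F(\bar z)=0$, we can write

$$\begin{aligned}
r_k:=F_k-M_kh_k={}&[\nabla f(x_k)-\nabla f(\bar x)-\nabla^2f(x_k)(x_k-\bar x)]\\
&+[\nabla^2f(x_k)-B_k](x_k-\bar x)\\
&+(B_k-I/\lambda)(x_k-\bar x-D_kh_k).
\end{aligned} \tag{14}$$

We bound the first term by (C.1), the second by (C.4), and the third by (C.2) and (C.6). For each $\varepsilon>0$, this gives $\delta>0$ such that $\|r_k\|\le\varepsilon\|h_k\|$ for all large $k$ with $\|h_k\|\le\delta$.

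Take $\varepsilon=1/(2\kappa_M)$. For such $k$, the identity $h_k=M_k^{-1}(F_k-r_k)$ yields $\|h_k\|\le2\kappa_M\chi_k$, and hence

$$\|h_{k+1}\|\le2\kappa_M\chi_k+\|s_k(\alpha_k)\|.$$

The right-hand side tends to zero by Step 1. So, for large $k$, $\|h_k\|\le\delta$ implies $\|h_{k+1}\|\le\delta$. As $\bar z$ is an accumulation point, $\|h_k\|\le\delta$ holds for all large $k$. Since $F$ is Lipschitz, we conclude that

$$\|h_k\|=O(\chi_k)\to0,\qquad\chi_k=O(\|h_k\|),\qquad\|r_k\|=o(\chi_k). \tag{15}$$

*Step 3: the safeguards vanish.* By (8), (15), and (13), there is $C>1$ with $\Delta_k\le C(\Delta_k-\Delta_{k+1})$ for large $k$. That is,

$$\Delta_{k+1}\le(1-1/C)\Delta_k.$$

Hence $\chi_k^2\le\Delta_k/c$ decays geometrically, and $w_k\chi_k\to0$. In view of (12), this shows

$$\eta_k\to0,\qquad\sup_{\alpha\in(0,1]}\nu_k(\alpha)\to0.$$

Using (12) again, the test (3) holds for all large $k$, so that $s_k(1)=\bar s_k$. Moreover, for $\alpha=1$ the last term in (6) is $o(\chi_k^2)$.

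*Step 4: the unit step is accepted.* We have $M_k(h_k+\bar s_k)=(M_k\bar s_k+F_k)-r_k$. Lemma 2.1, (C.5), and (15) therefore give

$$\|z_k+\bar s_k-\bar z\|\le\kappa_M\big[(1+\lambda\kappa_B)\mathcal E(F_k)+\|r_k\|\big]=o(\chi_k). \tag{16}$$

Let $\tau=\tau_k(1)$. By (8) and (16),

$$H(\tau,z_k+\bar s_k)-\psi(\bar x)\le o(\chi_k^2).$$

On the other hand, $F_k=M_kh_k+o(\chi_k)$ and $x_k-\bar x=D_kh_k+o(\chi_k)$ by (15) and (C.2). Lemma 3.3 and (C.3) then yield

$$\psi(x_k)-\psi(\bar x)=\tfrac12\langle h_k,D_kM_kh_k\rangle+o(\chi_k^2)\ge-o(\chi_k^2).$$

Subtracting, we find

$$H(\tau,z_k+\bar s_k)-H(\tau,z_k)\le-\frac{\tau\lambda}2\chi_k^2+o(\chi_k^2).$$

By Step 3, the right-hand side of (6) at $\alpha=1$ is $-\frac{\sigma\tau\lambda}2\chi_k^2-o(\chi_k^2)$. Since $\sigma<1$ and $\tau\ge\tau_{\min}$, the stepsize $\alpha_k=1$ is accepted for all large $k$. Now (16) and (15) give $\|h_{k+1}\|=o(\|h_k\|)$, which proves (i).

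Under the hypotheses of (ii), the three terms in (14) are $O(\|h_k\|^2)$, zero, and $O(\|h_k\|^{1+\beta})$, respectively. Also, $\mathcal E(F_k)=O(\|h_k\|^{1+\beta})$. Inserting these bounds in (16) proves (ii). $\square$

**Remark 3.6.** Step 2 is a version of the classical capture argument for isolated accumulation points, cf. [10, Lemma 4.10]. Its error bound is also stated in [17, Lemma 3.11]. The recursion in Step 3 is the usual linear rate argument of Polyak [13] and Luo and Tseng [7]. Step 4 follows the pattern of [4, 12, 16] in comparing both merit values with the limit value. If $\bar x$ is a local minimizer, for instance if $f$ is convex, then $\psi(x_k)\ge\psi(\bar x)$ for large $k$ and Lemma 3.3 can be skipped.

## 4 Conclusion and Future Work

The transition to fast local convergence for the method of [17] follows from a uniform stepsize bound, the resulting linear rate, and the trapezoidal rule. The proof uses the weights only through $w_k\theta^k\to0$ for all $\theta\in(0,1)$. Theorem 3.5 therefore holds for any nonnegative weights of subexponential growth, with no summability condition. Our argument does rely on (A.1) to keep $\tau_k$ away from zero. It does not address the question, raised in [17], of what remains true when $\nabla f$ is only locally Lipschitz.

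## Appendix A: Convergence Without the Local Assumptions

The estimates of Section 3.1 also give [17, Theorems 3.3 and 3.7]. We do not reprove the polynomial rates of [17, Theorem 3.8].

Recall that $\psi$ has the *KL property* [8, 1] at $\bar x$ if there are $\delta,\bar t>0$ and a continuous concave function $\varrho:[0,\bar t)\to\mathbb R_+$, with $\varrho(0)=0$, $\varrho\in C^1((0,\bar t))$, and $\varrho'>0$, such that

$$\varrho'(\psi(x)-\psi(\bar x))\,\mathrm{dist}(0,\partial\psi(x))\ge1$$

whenever $\|x-\bar x\|<\delta$ and $0<\psi(x)-\psi(\bar x)<\bar t$. Part (ii) below follows the standard scheme of [1, 6]. A threshold at $1/w_k$ replaces the reverse Hölder inequality used in [17].

**Theorem A.1.** *Let (A.1) hold, let $\psi$ be bounded from below on $\mathrm{dom}(\partial\varphi)$, and let Algorithm 1 generate an infinite sequence.*

*(i) We have $\chi_k\to0$ and $\sum_k\nu_k\|x_{k+1}-x_k\|^2<\infty$. This holds for any rule that selects $\nu_k(\alpha)\in[0,\nu]$.*

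*(ii) Let $\nu_k$ be as in (5), let $\bar z$ be an accumulation point, and let $\psi$ have the KL property at $\bar x=P(\bar z)$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, $z_k\to\bar z$, and $\bar x$ is stationary.*

*Proof.* (i) By (3), $\eta_kR_k\le(1+\eta)\chi_k$. Lemma 3.2 thus gives $\alpha_k\ge c_0\eta_k^2/(1+\eta)^2$. Summing (10), we get

$$\sum_k\big(\eta_k^2\chi_k^2+\nu_k\|x_{k+1}-x_k\|^2\big)<\infty.$$

Since $\eta_k\ge\min\{\eta,\chi_k^q\}$ for $k\ge2$, it follows that $\chi_k\to0$.

(ii) By (i), $F(\bar z)=0$, so $\bar x$ is stationary. By (10), (8), and lower semicontinuity, $\Delta_k:=H(\tau_k,z_k)-\psi(\bar x)$ decreases strictly to $0$. Define the increasing concave function

$$\Phi(t):=2\varrho(t/2)+2\sqrt{\lambda t}.$$

Consider $k\ge1$ with $\Delta_k<\bar t$ and $\|x_k-\bar x\|<\delta$. Either $\psi(x_k)-\psi(\bar x)\ge\Delta_k/2$, and then $\varrho'(\Delta_k/2)\chi_k\ge1$, or else $\lambda\chi_k^2\ge\Delta_k$. In both cases, $\Phi'(\Delta_k)\chi_k\ge1$.

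Let $\ell_k:=\|x_{k+1}-x_k\|$ and $c_1:=\sqrt{2\sigma\tau_{\min}\nu}$. If $\ell_k>1/w_k$, then $\nu_k=\nu$, and (10) with the AM-GM inequality gives $\Delta_k-\Delta_{k+1}\ge c_1\chi_k\ell_k$. By concavity of $\Phi$, we thus have, whatever the size of $\ell_k$,

$$\ell_k\le\frac1{w_k}+\frac{\Phi(\Delta_k)-\Phi(\Delta_{k+1})}{c_1}. \tag{17}$$

Choose $m\ge1$ with $\Delta_m<\bar t$ and

$$\|x_m-\bar x\|+\sum_{k\ge m}\frac1{w_k}+\frac{\Phi(\Delta_m)}{c_1}<\delta.$$

Summing (17) shows inductively that $\|x_k-\bar x\|<\delta$ for all $k\ge m$, and that $\sum_k\ell_k<\infty$. Hence $x_k\to\bar x$, and

$$z_k=x_k-\lambda\nabla f(x_k)+\lambda F_k\to\bar x-\lambda\nabla f(\bar x)=\bar z.\qquad\square$$
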